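\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),topsep=2pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bm{1}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
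\newcommand{\rate}{\operatorname{rate}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Graph splitting methods:\\ The exact range of relaxation parameters\\ for strong convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arag\'on-Artacho, Bauschke, Campoy and L\'opez-Pastor [arXiv:2505.16564] proved that graph splitting methods for $n$ closed linear subspaces converge strongly for every constant relaxation parameter in $]0,2[$. We determine, for each pair of graphs, exactly which positive parameters have this property. The criterion involves only $n\times n$ matrices, decides the endpoint of the range, and extends to variable parameters and to sectorial linear relations. The range can be longer, by a factor of order $n$, than the one in which the iteration is nonexpansive. We also compute the exact worst-case linear rate under a lower bound on the Friedrichs angle, in closed form for the parallel and complete algorithms.
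\end{abstract}

\section{Introduction}

This work concerns the problem
\begin{equation}\tag{P}\label{eq:P}
\text{find }x\in\Hi\text{ with }0\in A_1(x)+\cdots+A_n(x)
\end{equation}
in a real Hilbert space $\Hi$, for maximally monotone operators whose graphs are linear subspaces. In the basic instance, $A_i=N_{U_i}$ is the normal cone of a closed linear subspace $U_i$, and \eqref{eq:P} asks for a point of $U_1\cap\cdots\cap U_n$.

The algorithms of Douglas--Rachford \cite{LM}, Ryu \cite{Ryu} and Malitsky--Tam \cite{MT} solve \eqref{eq:P} by evaluating one resolvent at a time. Bredies, Chenchene and Naldi \cite{BCN} placed them in a single family, indexed by a directed graph $G=(\{1,\ldots,n\},\E)$ and a connected spanning subgraph $G'$. An iteration reads
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
x_i^{k+1}&=J_{\frac1{d_i}A_i}\Big(\frac1{d_i}(Z\bm v^k)_i+\frac2{d_i}\sum_{(h,i)\in\E}x_h^{k+1}\Big),\quad i=1,\ldots,n,\\
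\bm v^{k+1}&=\bm v^k-\theta_kZ^*\bm x^{k+1},
\end{aligned}\right.
\end{equation}
where $d_i$ are the degrees of $G$, the matrix $ZZ^*$ is the Laplacian $L'$ of $G'$, and $\theta_k$ are the \emph{relaxation parameters}. One calls $(\bm x^k)$ the \emph{shadow sequence} and $(\bm v^k)$ the \emph{governing sequence}.

For subspaces, Bauschke, Singh and Wang \cite{BSW} proved strong convergence of three members of this family. The main theorem of Arag\'on-Artacho, Bauschke, Campoy and L\'opez-Pastor \cite{ABCL} gives strong convergence, with an explicit limit, for all pairs $(G,G')$ and all constant $\theta\in{]0,2[}$. Bartz, Bauschke and Gao \cite{BBG} then admitted variable parameters in linear nonexpansive iterations, and Dao, Tam and Truong \cite[Theorem~3.9]{DTT} applied this to a wide class of splitting methods for linear relations. Let $L$ be the Laplacian of $G$ and let $\kappa\ge1$ be the largest number with $L\succeq\kappa L'$. After a rescaling of $\bm v^k$, the latter theorem covers \eqref{eq:alg} when $\theta_k\in[0,2\kappa]$ and $\sum_k\theta_k(2\kappa-\theta_k)=+\infty$. All these results rest on nonexpansiveness, which is lost beyond $2\kappa$ (Proposition~\ref{prop:nonexp}).

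Convergence need not be lost with it. We prove in Theorem~\ref{th:main} that \eqref{eq:alg} with constant parameter $\theta>0$ converges strongly to the limit found in \cite{ABCL}, for all closed subspaces of all Hilbert spaces, \emph{if and only if}
\begin{equation}\label{eq:crit}
\det\big((P-\nu L')\circ X\big)\ne0\quad\text{for all correlation matrices $X$ and all $\nu\in\CC$ with }\re\nu\le\tfrac\theta2 .
\end{equation}
Here $P$ is a triangular matrix determined by $G$, and $\circ$ is the entrywise product. Under \eqref{eq:crit}, any $\theta_k\in[0,\theta]$ with $\sum_k\theta_k=+\infty$ may be used. A similar equivalence holds for sectorial linear relations, which include convex quadratic functions constrained to subspaces.

For the seven algorithms tabulated in \cite{ABCL}, the criterion shows that $]0,2[$ cannot be enlarged. For other graphs the range exceeds $2\kappa$, already when $n=4$. We exhibit pairs with $2\kappa=2$ whose range has length of order $n$, and for which the new parameters enlarge the spectral gap by a factor of that order. The same matrices also give the exact worst-case linear rate in terms of the Friedrichs angle. This is a worst-case answer to the third question of \cite[Section~6]{ACLL}. It complements the rate for two subspaces \cite{BBNPW} and the optimality of $\theta=1$ when $G=G'$ \cite{AL}.

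Several ideas are borrowed. That a smaller class of operators can allow more parameters is known for two subdifferentials; see \cite{San} and the work of Nilsson, \AA kerman and Giselsson discussed there. Frequency-dependent multipliers come from robust control \cite{MR}, and Lemma~\ref{lem:alt} is a complex version of criteria for diagonal stability \cite{BBP,Kra}. Comparing resolvents through Parseval's identity is the standard route to the Gearhart--Pr\"uss theorem \cite{Pru}, and the passage from mean-square bounds to power bounds is as in van Casteren \cite{vC}. Feshchenko \cite{Fes} used Gram matrices for a worst-case problem on cyclic projections. The main work here is at the spectral point $1$, where the multipliers degenerate and the location of the spectrum does not control the iterates.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:roots} studies the matrix criterion, and Section~\ref{sec:strong} proves the convergence theorem and applies it to particular graphs. Rates are computed in Section~\ref{sec:rates}, and Section~\ref{sec:concl} concludes.

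\section{Preliminaries}\label{sec:pre}

Tuples are written in bold, and $\one=(1,\ldots,1)$. A matrix $M$ acts on tuples of vectors by $(M\bm x)_i=\sum_jM_{ij}x_j$. When complex scalars occur, real spaces and operators are replaced by their complexifications. Inner products are linear in the first argument. A \emph{correlation matrix} is a Hermitian positive semidefinite $X\in\CC^{n\times n}$ with unit diagonal. Equivalently, $X_{ij}=\ip{u_j,u_i}$ for some unit vectors $u_1,\ldots,u_n\in\CC^n$.

\subsection{Operator theory}

Throughout, $\Sigma\subseteq\CC$ is a fixed cone. It is either a sector $\{\varrho e^{\ii\psi}\mid\varrho\ge0,\ |\psi|\le\omega\}$ with $0\le\omega<\pi/2$, or $\{0\}$, in which case we set $\omega=0$. Its dual cone
\[
\Sigma^+:=\{\gamma\in\CC\mid\re(\bar\gamma s)\ge0\text{ for all }s\in\Sigma\}
\]
contains a neighborhood of $1$. The resolvent of an operator $A$ is $J_A:=(\Id+A)^{-1}$.

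\begin{definition}
An operator $A:\Hi\rightrightarrows\Hi$ is \emph{of type $\Sigma$} if it is maximally monotone, its graph is linear, and $\ip{a,x}\in\Sigma$ for all $(x,a)$ in the complexified graph.
\end{definition}

\begin{example}\label{ex:type}
\leavevmode
\begin{enumerate}
\item The operators of type $\{0\}$ are exactly the normal cones of closed linear subspaces. Indeed, by polarization the condition says that the domain and the range are orthogonal, and maximality does the rest.
\item If $Q$ is bounded, self-adjoint and positive semidefinite and $U$ is a closed subspace, then $Q+N_U$ is of type $[0,+\infty[$.
\item Regard $\CC^n$ as $\R^{2n}$. For $s\in\Sigma$ and $u\in\CC^n$, the operator $s\Id+N_{\CC u}$ is of type $\Sigma$, since the complexification of $s\Id$ is normal with eigenvalues $s$ and $\bar s$.
\end{enumerate}
\end{example}

\begin{lemma}\label{lem:adj}
If $A$ is of type $\Sigma$, then $J_A^*$ is the resolvent of an operator of type $\Sigma$.
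\end{lemma}
\begin{proof}
If $\Sigma=\{0\}$, then $J_A$ is an orthogonal projection. Otherwise, $s\in\Sigma$ if and only if $\re(\bar\gamma s)\ge0$ for all $\gamma\in\Sigma^+$ with $\re\gamma=1$. For such $\gamma$ and any bounded linear $J$,
\[
4\re\big(\bar\gamma\ip{w-Jw,Jw}\big)=|\gamma|^2\norm w^2-\norm{(2J-\bar\gamma\Id)w}^2 .
\]
By Minty's theorem, $J$ is thus the resolvent of an operator of type $\Sigma$ exactly when $\norm{2J-\bar\gamma\Id}\le|\gamma|$ for all these $\gamma$. As $\Sigma^+$ is closed under conjugation, this condition passes to $J^*$.
\end{proof}

We shall use two classical results.

\begin{fact}[Katznelson--Tzafriri \cite{KT}]\label{fact:KT}
Let $T$ be a bounded linear operator on a complex Banach space with $\sup_k\norm{T^k}<+\infty$. If the spectrum of $T$ meets the unit circle at most at $1$, then $\norm{T^k(\Id-T)}\to0$.
\end{fact}

\begin{fact}[Curve selection {\cite[Proposition~8.1.13]{BCR}}]\label{fact:curve}
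Let $\mathcal V\subseteq\R^N$ be semialgebraic and let $p$ lie in its closure. There is a real analytic curve $\phi:{]{-1},1[}\to\R^N$ with $\phi(0)=p$ and $\phi(]0,1[)\subseteq\mathcal V$.
\end{fact}

\subsection{Graph splitting methods}

We fix a connected graph $G=(\{1,\ldots,n\},\E)$, with $n\ge2$ and $i<j$ for all $(i,j)\in\E$, and a connected spanning subgraph $G'$. Connectedness, the degrees $d_i,d_i'$ and the Laplacians $L,L'$ refer to the underlying undirected graphs. We also fix $Z\in\R^{n\times(n-1)}$ with $ZZ^*=L'$, so that $\ran Z=\one^\perp$.

Let $P$ be the lower triangular matrix with $P_{ii}=d_i$, with $P_{ij}=-2$ if $(j,i)\in\E$, and with zeros elsewhere. Let $\delta_i$ be the out-degree minus the in-degree of node $i$ in $G$. Then
\begin{equation}\label{eq:Pid}
P+P^*=2L,\qquad P\one=\bm\delta=-P^*\one,\qquad\bm\delta\perp\one,\qquad\delta_1=d_1>0 .
\end{equation}
Let $\bm\beta\perp\one$ solve $L'\bm\beta=\bm\delta$, and put
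\[
\bm\alpha:=Z^*\bm\beta\neq0,\qquad
\kappa:=\min_{0\ne\bm y\perp\one}\frac{\ip{L\bm y,\bm y}}{\ip{L'\bm y,\bm y}}\ge1,\qquad
r:=\frac{\ip{L\bm\beta,\bm\beta}}{\norm{\bm\alpha}^2}\ge\kappa .
\]

Let $A_1,\ldots,A_n$ be of type $\Sigma$. The first line of \eqref{eq:alg} defines a bounded linear map $S:\bm v^k\mapsto\bm x^{k+1}$, characterized by
\begin{equation}\label{eq:S}
\bm x=S\bm v\iff(Z\bm v-P\bm x)_i\in A_i(x_i)\text{ for all }i .
\end{equation}
We write
\[
B:=Z^*S,\qquad T_\theta:=\Id-\theta B,\qquad F:=\ker B,
\]
so that $\bm v^{k+1}=T_{\theta_k}\bm v^k$. By \eqref{eq:Pid}, \eqref{eq:S} and monotonicity,
\begin{equation}\label{eq:energy}
\re\ip{\bm v,B\bm v}\ge\ip{L\bm x,\bm x}\ge\kappa\norm{B\bm v}^2,\quad\text{where }\bm x=S\bm v,
\end{equation}
and the first inequality is an equality for normal cones. In particular $T_1$ is nonexpansive, so it has the same fixed points as its adjoint, and $F^\perp=\overline{\ran B}$.

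When $A_i=N_{U_i}$ we use the notation $U:=\bigcap_iU_i$, $\U:=\prod_iU_i$ and $E:=\{\bm v\mid Z\bm v\in\U^\perp\}$. The projection onto a closed subspace $V$ is $P_V$. The theorem to be improved is the following.

\begin{fact}[{\cite[Theorems~4.4 and~4.8]{ABCL}}]\label{fact:source}
Let $A_i=N_{U_i}$ and $\theta_k\equiv\theta\in{]0,2[}$. Then, strongly,
\begin{equation}\label{eq:limit}
x_i^k\to\widetilde u:=\frac1{\norm{\bm\alpha}^2}P_U\Big(\sum_{j}\alpha_jv_j^0\Big),\qquad
\bm v^k\to P_F\bm v^0=(\alpha_j\widetilde u)_j+P_E\bm v^0 .
\end{equation}
\end{fact}

\begin{proposition}[The nonexpansive range]\label{prop:nonexp}
Let $A_i=N_{U_i}$ and $\theta>0$.
\begin{enumerate}
\item If $U_1^\perp+\cdots+U_n^\perp=\Hi$, then $\ran S=\U$.
\item $T_\theta$ is nonexpansive for all choices of $\Hi$ and $U_1,\ldots,U_n$ if and only if $\theta\le2\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
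(i): Given $\bm x\in\U$, pick $\bm a\in\U^\perp$ with $\sum_ia_i=-\sum_i(P\bm x)_i$. Then $P\bm x+\bm a=Z\bm v$ for some $\bm v$, and $\bm x=S\bm v$ by \eqref{eq:S}.

(ii): With $\bm x=S\bm v$, we have $\norm{T_\theta\bm v}^2-\norm{\bm v}^2=\theta\ip{(\theta L'-2L)\bm x,\bm x}$, which is nonpositive if $\theta\le2\kappa$. Let $\bm y\in\R^n$ attain the minimum defining $\kappa$, and take $x_i:=(1,y_i)\in\R^2$ and $U_i:=\R x_i$. By (i), $\bm x\in\ran S$, and the difference equals $\theta(\theta-2\kappa)\ip{L'\bm y,\bm y}$.
\end{proof}

\section{On the roots of a pair of graphs}\label{sec:roots}

\subsection{Roots and multipliers}

For $\nu\in\CC$ we set $K_\nu:=P-\nu L'$.

\begin{definition}
A number $\nu\in\CC$ is a \emph{root} of $(G,G')$ if
\[
\det\big(K_\nu\circ X+\Diag(\bm s)\big)=0
\]
for some correlation matrix $X$ and some $\bm s\in\Sigma^n$. A parameter $\theta>0$ is \emph{admissible} if $\theta<2\re\nu$ for every root $\nu$. The \emph{critical parameter} is
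\[
\theta^*:=2\inf\{\re\nu\mid\nu\text{ is a root}\}.
\]
\end{definition}

The admissible parameters thus form the interval $]0,\theta^*[$ if the infimum is attained, and $]0,\theta^*]$ if it is not. For $\Sigma=\{0\}$, admissibility is condition \eqref{eq:crit}. We first show that every root comes from an instance of \eqref{eq:P}.

\begin{lemma}[Realization of roots]\label{lem:real}
Let $\nu$ be a root, with associated $X=(\ip{u_j,u_i})_{ij}$ and $\bm s$. There is $\bm x\in(\CC^n)^n$ with $\ip{L'\bm x,\bm x}>0$ such that
\begin{gather}
\ip{(K_\nu\bm x)_i,x_i}+s_i\norm{x_i}^2=0,\quad i=1,\ldots,n,\label{eq:node}\\
\nu\ip{L'\bm x,\bm x}=\ip{P\bm x,\bm x}+\textstyle\sum_is_i\norm{x_i}^2 .\label{eq:sum}
\end{gather}
In particular, $\re\nu\ge\kappa$. Moreover, for $A_i=s_i\Id+N_{\CC u_i}$ on $\CC^n=\R^{2n}$, $\bm v^0=\nu Z^*\bm x$ and $\theta_k\equiv\theta$, iteration \eqref{eq:alg} gives
\begin{equation}\label{eq:orbit}
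\bm v^k=(1-\theta/\nu)^k\bm v^0\in\ran B,\qquad\bm x^{k+1}=(1-\theta/\nu)^k\bm x .
\end{equation}
\end{lemma}
\begin{proof}
Take $\bm\xi\ne0$ in the kernel of $K_\nu\circ X+\Diag(\bm s)$ and let $x_i:=\xi_iu_i$. Then
\begin{equation}\label{eq:orth}
\ip{(K_\nu\bm x)_i+s_ix_i,u_i}=0\quad\text{for all }i.
\end{equation}
This gives \eqref{eq:node} and, after summation, \eqref{eq:sum}. If $L'\bm x=0$, all $x_i$ would be equal and nonzero, while \eqref{eq:node} for $i=1$ would read $(d_1+s_1)\norm{x_1}^2=0$. Hence $\ip{L'\bm x,\bm x}>0$, and the real part of \eqref{eq:sum} yields $\re\nu\ge\kappa$.

Since $Z\bm v^0-P\bm x=-K_\nu\bm x$, relations \eqref{eq:S} and \eqref{eq:orth} show that $S\bm v^0=\bm x$, so $B\bm v^0=\bm v^0/\nu$. The resolvents are $\CC$-linear on $\CC^n$, hence so are $S$ and $B$, and \eqref{eq:orbit} follows.
\end{proof}

\begin{definition}
A \emph{multiplier} at $\nu$ is a diagonal matrix $D$, with diagonal entries in $\Sigma^+$, such that $\re\ip{K_\nu\bm\xi,D\bm\xi}>0$ for all nonzero $\bm\xi\in\CC^n$.
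\end{definition}

The multipliers at $\nu$ form a convex set, closed under positive scaling. Each of them remains a multiplier at all points near $\nu$.

\begin{lemma}[Alternative]\label{lem:alt}
There is a multiplier at $\nu$ if and only if $\nu$ is not a root. Consequently, the set of roots is closed.
\end{lemma}
\begin{proof}
If $D$ is a multiplier, then $D^*K_\nu+K_\nu^*D\succ0$, so $\re\ip{K_\nu\bm x,D\bm x}>0$ for every nonzero tuple of vectors. This rules out \eqref{eq:node}.

Suppose that $\nu$ is not a root, and consider the compact convex set
\[
\mathcal W:=\big\{((K_\nu Y)_{ii})_{i}\mid Y\succeq0,\ \operatorname{tr}Y=1\big\}\subseteq\CC^n .
\]
We claim that it misses $-\Sigma^n$. Assume that some $Y$ gives a point of $-\Sigma^n$, and let $\xi_i:=\sqrt{Y_{ii}}$. Define a correlation matrix by $X_{ij}:=Y_{ji}/(\xi_i\xi_j)$ if $\xi_i\xi_j\ne0$, taking the other entries from the identity matrix. Put $s_i:=-(K_\nu Y)_{ii}/\xi_i^2$ if $\xi_i\ne0$ and $s_i:=0$ otherwise. Then $\bm s\in\Sigma^n$ and $(K_\nu\circ X+\Diag(\bm s))\bm\xi=0$, a contradiction.

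By strict separation, there is $\bm\gamma\in\CC^n$ such that $\re\ip{\cdot,\bm\gamma}$ is positive on $\mathcal W$ and nonpositive on $-\Sigma^n$. Taking $Y=\bm\xi\bm\xi^*$ shows that $\Diag(\bm\gamma)$ is a multiplier.
\end{proof}

\subsection{Multipliers at infinity}

The point $\nu=\infty$ corresponds to the spectral value $1$ of $T_\theta$. To study it, let $\nu=\sigma+\ii t$, with $\sigma$ in a fixed bounded interval and $t\ge1$. Every diagonal matrix can be written uniquely as
\begin{equation}\label{eq:D}
D=\Big(a+\frac{\ii b}t\Big)I+\frac1{t^2}\Diag(\bm e),\qquad a,b\in\R,\quad\bm e\in\CC^n,\ \bm e\perp\one .
\end{equation}
Likewise, every $\bm\xi\in\CC^n$ equals $\bm y+\lambda(\nu\one+\bm\beta)$ for unique $\bm y\perp\one$ and $\lambda\in\CC$.

\begin{lemma}\label{lem:exp}
In these coordinates,
\[
\re\ip{K_\nu\bm\xi,D\bm\xi}=q(\bm y,\lambda)+O\Big(\frac{|b|+\norm{\bm e}}t\Big)\big(\norm{\bm y}^2+|\lambda|^2\big),
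\]
where the implied constant depends only on the graphs and on the interval, and
\begin{align*}
q(\bm y,\lambda):={}&\ip{(a(L-\sigma L')-bL')\bm y,\bm y}+\norm{\bm\alpha}^2\big(a(r-\sigma)+b\big)|\lambda|^2\\
&+\re\big(\bar\lambda\ip{\bm y,\,2a(L-\sigma L')\bm\beta-L'\bm e}\big).
\end{align*}
\end{lemma}
\begin{proof}
Let $\bm\zeta:=\nu\one+\bm\beta$ and $\eta:=(|b|+\norm{\bm e})/t$. From \eqref{eq:Pid} and $L'\bm\beta=\bm\delta$ we get
\[
K_\nu\bm\zeta=P\bm\beta,\qquad K_\nu^*\bm\zeta=(P^*-2\sigma L')\bm\beta,\qquad\ip{K_\nu\bm\zeta,\bm\zeta}=\norm{\bm\alpha}^2(r-\bar\nu).
\]
Also $K_\nu=-\ii tL'+O(1)$ and $\Diag(\bm e)\bm\zeta=\ii t\bm e+O(\norm{\bm e})$. Substituting \eqref{eq:D} therefore gives
\begin{align*}
\re\ip{K_\nu\bm y,D\bm y}&=\ip{(a(L-\sigma L')-bL')\bm y,\bm y}+O(\eta)\norm{\bm y}^2,\\
\re\ip{K_\nu\bm\zeta,D\bm\zeta}&=\norm{\bm\alpha}^2(a(r-\sigma)+b)+O(\eta),\\
\ip{K_\nu\bm y,D\bm\zeta}+\ip{D\bm y,K_\nu\bm\zeta}&=\ip{\bm y,\,2a(L-\sigma L')\bm\beta-L'\bm e}+O(\eta)\norm{\bm y}.
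\end{align*}
Multiply these lines by $1$, $|\lambda|^2$ and $\bar\lambda$, add them, and take real parts.
\end{proof}

\begin{proposition}[Holomorphic multipliers]\label{prop:hol}
Let $\theta$ be admissible and $\tau:=\theta/2$. There are $t_0\ge1$ and bounded holomorphic functions $b$ and $\bm e$ on $\{t\in\CC\mid\re t>t_0\}$ such that, for real $t>t_0$, one has $b(t)\in\R$, $\bm e(t)\perp\one$, and
\[
D(t):=\Big(1+\frac{\ii b(t)}t\Big)I+\frac1{t^2}\Diag(\bm e(t))
\]
is a multiplier at $\tau+\ii t$.
\end{proposition}
\begin{proof}
We first claim that there are $C$ and $t_0$ such that every multiplier \eqref{eq:D} at a point $\sigma+\ii t$, with $\sigma\in[0,\tau]$ and $t\ge t_0$, satisfies
\begin{equation}\label{eq:rigid}
|b|+\norm{\bm e}\le C|a| .
\end{equation}
Otherwise, after scaling, there is a sequence of multipliers with $t\to+\infty$, $|b|+\norm{\bm e}=1$ and $a\to0$. By Lemma~\ref{lem:exp}, a cluster point $(b,\bm e)$ satisfies
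\[
-b\ip{L'\bm y,\bm y}+b\norm{\bm\alpha}^2|\lambda|^2-\re\big(\bar\lambda\ip{\bm y,L'\bm e}\big)\ge0\quad\text{for all }\bm y\perp\one,\ \lambda\in\CC .
\]
The choices $\lambda=0$ and $\bm y=0$ force $b=0$. Then $L'\bm e=0$, so $\bm e=0$, which is impossible.

Next, fix $t\ge t_0$. For each $\sigma\in[0,\tau]$, the multipliers at $\sigma+\ii t$ form a convex set, which is nonempty by Lemma~\ref{lem:alt}. On this set $a\ne0$, by \eqref{eq:rigid}, so $a$ has a single sign. This sign is locally constant in $\sigma$, hence constant. At $\sigma=0$ we have $\re\ip{K_\nu\bm\xi,\bm\xi}=\ip{L\bm\xi,\bm\xi}\ge0$, so any positive multiple of $I$ can be added to a multiplier. The sign is therefore positive, and there is a multiplier at $\tau+\ii t$ with $a=1$.

Let $\mathcal V$ be the set of triples $(1/t,b,\bm e)$, with $t\ge t_0$, for which \eqref{eq:D} with $a=1$ is a multiplier at $\tau+\ii t$. It is semialgebraic and bounded, and its first coordinate takes arbitrarily small values. So its closure contains a point with first coordinate $0$, to which we apply Fact~\ref{fact:curve}. After an analytic change of the parameter $u$, the first coordinate of the curve is $u^p$ for some integer $p\ge1$. Along the curve, $b$ and $\bm e$ are then convergent power series in $t^{-1/p}$. For $t_0$ large enough, these series define bounded holomorphic functions on $\re t>t_0$.
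\end{proof}

\begin{proposition}[The critical parameter]\label{prop:crit}
\leavevmode
\begin{enumerate}
\item Each $d_i/d_i'$ is a root, and $2\kappa\le\theta^*\le\min\{r+\kappa,\ 2\min_id_i/d_i'\}$.
\item If $\theta^*<r+\kappa$, then $\theta^*$ is not admissible.
\item $\theta^*>2\kappa$ if and only if $r>\kappa$ and no root has real part $\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The roots $d_i/d_i'$ come from $X=I$ and $\bm s=0$, and $\theta^*\ge2\kappa$ by Lemma~\ref{lem:real}. Let $2\tau$ be admissible, and let $(b,\bm e)$ be a cluster point of the functions in Proposition~\ref{prop:hol} as $t\to+\infty$. The form $q$ with $a=1$ and $\sigma=\tau$ is then nonnegative, so $\tau-r\le b\le\kappa-\tau$. Hence $2\tau\le r+\kappa$.

(ii): Let $\sigma:=\theta^*/2$ and take roots $\nu_j$ with $\re\nu_j\to\sigma$. Conjugates of roots are roots, so we may assume $\im\nu_j\ge0$. Choose $a=1$, $b\in{]\sigma-r,\kappa-\sigma[}$ and $\bm e\perp\one$ with $L'\bm e=2(L-\sigma L')\bm\beta$. Then $q$ is positive definite. If $\im\nu_j\to+\infty$, Lemma~\ref{lem:exp} would make \eqref{eq:D} a multiplier at $\nu_j$ for large $j$, since its diagonal entries tend to $1$. This contradicts Lemma~\ref{lem:alt}. So $(\nu_j)$ has a cluster point, which is a root with real part $\sigma$.

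(iii): Necessity follows from (i) and the definition of $\theta^*$. Conversely, if $r>\kappa$ and $\theta^*=2\kappa$, then (ii) provides a root with real part $\kappa$.
\end{proof}

\section{Strong convergence}\label{sec:strong}

\subsection{Boundedness of the iterates}

In this subsection, $\theta$ is admissible, $\tau:=\theta/2$, and $A_1,\ldots,A_n$ are fixed operators of type $\Sigma$. Constants $C$, and those implied by $O(\cdot)$, depend only on these data. Points of the half-plane $\re\nu\le\tau$ are written as
\[
\nu=\tau-\eps+\ii t,\qquad\eps\ge0,\quad t\in\R .
\]
If $\bm x=S\bm v$ and $\bm w=\bm v-\nu B\bm v$, then $Z\bm v-P\bm x=Z\bm w-K_\nu\bm x$. By \eqref{eq:S}, every diagonal matrix $D$ with entries in $\Sigma^+$ therefore satisfies
\begin{equation}\label{eq:basic}
\re\ip{Z\bm w,D\bm x}\ge\re\ip{K_\nu\bm x,D\bm x}.
\end{equation}

\begin{lemma}\label{lem:inv}
The operator $\Id-\nu B$ is invertible whenever $\re\nu\le\tau$.
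\end{lemma}
\begin{proof}
Using a multiplier at $\nu$ in \eqref{eq:basic}, we get $\norm{\bm x}\le C_\nu\norm{\bm w}$. Since $\bm v=\bm w+\nu Z^*\bm x$, the operator $\Id-\nu B$ is bounded below. A norm limit of invertible operators that is bounded below is invertible. So the points where $\Id-\nu B$ is invertible form an open and closed subset of the half-plane, and this subset contains $0$.
\end{proof}

We can now define the holomorphic function $R(\nu):=B(\Id-\nu B)^{-1}$. It satisfies
\begin{equation}\label{eq:resid}
(\Id-\nu B)^{-1}=\Id+\nu R(\nu),\qquad R(\nu)=\big(\Id+(\nu-\nu')R(\nu)\big)R(\nu'),
\end{equation}
and, by \eqref{eq:energy},
\begin{equation}\label{eq:accr}
\re\ip{\bm w,R(\nu)\bm w}\ge(1-\re\nu)\norm{R(\nu)\bm w}^2 .
\end{equation}
In particular, $\norm{R(\nu)}\le1$ if $\re\nu\le0$. The next lemma controls $R$ up to the line $\re\nu=\tau$.

\begin{lemma}\label{lem:local}
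For every sufficiently large integer $j_0$ there is $C$ such that:
\begin{enumerate}
\item $\norm{R(\nu)}\le C$ if $\eps\ge1$ or $|t|\le j_0$;
\item for all $j\ge j_0$, $\eps_0\in{]0,1]}$ and $\bm w$,
\[
\int_{j\le|t|\le j+1}\ \sup_{\eps_0/2\le\eps\le\eps_0}\eps\norm{R(\tau-\eps+\ii t)\bm w}^2\,dt\le C\norm{\bm w}^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $B$ commutes with complex conjugation, it suffices to treat $t\geq 0$. We work in the half-strip $\Omega:=\{0<\eps<\tau+3,\ t>t_1\}$, with $t_1$ large and independent of $\bm w$. Put
\[
\bm x:=S(\Id-\nu B)^{-1}\bm w,\qquad\bm y:=Z^*\bm x=R(\nu)\bm w,\qquad N:=\norm{\bm y}+\norm{\bm w}.
\]
Then $\bm x=S(\bm w+\nu\bm y)$ and $K_\nu\bm x=P\bm x-\nu Z\bm y$. Moreover, $\ip{P\bm x,\bm x}=O(\norm{\bm x}\norm{\bm y})$, because $\ip{P\one,\one}=0$ and $\bm x$ is within $O(\norm{\bm y})$ of a constant tuple. Hence
\begin{equation}\label{eq:sizes}
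\norm{\bm x}=O(tN),\qquad\norm{K_\nu\bm x}=O(tN),\qquad\ip{K_\nu\bm x,\bm x}=O(tN^2).
\end{equation}

Take $D(\cdot)$ from Proposition~\ref{prop:hol} and let $D_\nu:=D(t+\ii\eps)$. As $t+\ii\eps=-\ii(\nu-\tau)$, this matrix is holomorphic in $\nu$. Its diagonal entries lie in $\Sigma^+$ if $t_1$ is large. By Cauchy's estimates on discs of radius $t/2$, the difference $D_\nu-D(t)$ is the sum of a scalar matrix of size $O(\eps t^{-2})$ and a matrix of size $O(\eps t^{-3})$. Now split
\[
\ip{K_\nu\bm x,D_\nu\bm x}=\ip{K_{\tau+\ii t}\bm x,D(t)\bm x}+\eps\ip{L'\bm x,D(t)\bm x}+\ip{K_\nu\bm x,(D_\nu-D(t))\bm x}.
\]
The first term has nonnegative real part. By \eqref{eq:sizes}, the second has real part $\eps\norm{\bm y}^2+O(\eps N^2/t)$, and the third is $O(\eps N^2/t)$. For $t_1$ large, \eqref{eq:basic} thus gives
\begin{equation}\label{eq:major}
\eps\norm{R(\nu)\bm w}^2\le g(\nu):=2\re\ip{D_\nu\bm x,Z\bm w}+\norm{\bm w}^2\quad\text{on }\Omega .
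\end{equation}
The function $g$ is harmonic and nonnegative.

Since $\norm{Z^*D_\nu\bm x}=O(\norm{\bm y}+t^{-2}\norm{\bm x})=O(N)$, we also have $g=O(N\norm{\bm w})$. Where $\eps\ge1$, this and \eqref{eq:major} yield $\norm{\bm y}\le C\norm{\bm w}$, and then $g\le C\norm{\bm w}^2$. Take $j_0>t_1+1$. The points in (i) not covered so far either have $\re\nu\le0$ or lie in a compact set, so (i) holds.

For (ii), consider the rectangle $[\eps_0,\eps_0+2]\times[j-1,j+2]\subset\Omega$ in the coordinates $(\eps,t)$. Its shape is fixed, so its Poisson kernel at the center is bounded below by an absolute constant on the segment $\{\eps_0\}\times[j,j+1]$. At the center we have $\eps\ge1$, and therefore
\[
\int_j^{j+1}g(\tau-\eps_0+\ii t)\,dt\le C\norm{\bm w}^2 .
\]
Harnack's inequality on discs of radius $\eps_0$ gives $g(\tau-\eps+\ii t)\le3g(\tau-\eps_0+\ii t)$ for $\eps\in[\eps_0/2,\eps_0]$. With \eqref{eq:major}, this proves (ii).
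\end{proof}

\begin{proposition}[Power boundedness]\label{prop:power}
It holds that $\sup_k\norm{T_\theta^k}<+\infty$, and the spectrum of $T_\theta$ meets the unit circle at most at $1$.
\end{proposition}
\begin{proof}
Write $T:=T_\theta$. The map $z\mapsto\nu=-\theta z/(1-z)$ sends $\{|z|\le1,\ z\ne1\}$ onto $\{\re\nu\le\tau\}$, and $\Id-zT=(1-z)(\Id-\nu B)$. By Lemma~\ref{lem:inv}, every spectral value of $T$ other than $1$ lies in the open unit disc.

\emph{Step 1: an integral identity.} For $0<\varrho<1$, the circle $|z|=\varrho$ is mapped to a circle $\Gamma$, centered on the real axis and of radius $\theta\varrho/(1-\varrho^2)$. On it,
\begin{equation}\label{eq:circle}
(1-\varrho^2)|\nu|^2=2\theta\varrho^2\eps,\qquad|d\nu|=\theta|dz|/|1-z|^2 .
\end{equation}
By \eqref{eq:resid}, $\sum_kz^k(T^k\bm v-\bm v)=\nu R(\nu)\bm v/(1-z)$. Parseval's identity then gives
\begin{equation}\label{eq:pars}
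(1-\varrho^2)\sum_{k\ge0}\varrho^{2k}\norm{T^k\bm v-\bm v}^2=\frac\varrho\pi\int_\Gamma\eps\norm{R(\nu)\bm v}^2\,|d\nu| .
\end{equation}

\emph{Step 2: a comparison operator.} Let $\widehat B:=R(-\tau)$ and $\widehat T:=\Id-\theta\widehat B$. Then $\widehat B(\Id-\nu\widehat B)^{-1}=R(\nu-\tau)$, and \eqref{eq:accr} implies
\begin{equation}\label{eq:hat}
\norm{\widehat T\bm v}^2\le\norm{\bm v}^2-2\theta\norm{\widehat B\bm v}^2 .
\end{equation}
Identity \eqref{eq:pars} for the nonexpansive operator $\widehat T$ shows that
\begin{equation}\label{eq:comp}
\frac\varrho\pi\int_\Gamma\eps\norm{R(\nu-\tau)\bm v}^2\,|d\nu|\le4\norm{\bm v}^2 .
\end{equation}
By \eqref{eq:hat}, $\sum_k\norm{\widehat B\widehat T^k\bm v}^2\le\norm{\bm v}^2/(2\theta)$. Apply Parseval's identity to $\sum_kz^k\widehat B\widehat T^k\bm v=R(\nu-\tau)\bm v/(1-z)$ and let $\varrho\to1$. Fatou's lemma yields $\int_\R\norm{R(\ii t)\bm v}^2dt\le\pi\norm{\bm v}^2$. Put $\bm w_j:=R(\ii j)\bm v$ for $j\in\mathbb Z$. By \eqref{eq:resid}, $\norm{\bm w_j}\le2\norm{R(\ii t)\bm v}$ for $t\in[j,j+1]$, so
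\begin{equation}\label{eq:wj}
\sum_{j\in\mathbb Z}\norm{\bm w_j}^2\le4\pi\norm{\bm v}^2 .
\end{equation}

\emph{Step 3: a bound for \eqref{eq:pars}.} Let $\varrho\ge1/2$ be so close to $1$ that $\Gamma$ has radius at least $2$. Fix $j_0$ as in Lemma~\ref{lem:local}, with $(j+1)^2+(\tau+1)^2\le2j^2$ for all $j\ge j_0$. Where $\eps\ge1$ or $|t|\le j_0$, Lemma~\ref{lem:local}(i) and \eqref{eq:resid} give $\norm{R(\nu)\bm v}\le C\norm{R(\nu-\tau)\bm v}$. By \eqref{eq:comp}, this part of $\Gamma$ contributes at most $C\norm{\bm v}^2$.

The rest of $\Gamma$ is within horizontal distance $1$ of its rightmost point. It is therefore a graph over $t$, with $|d\nu|\le2\,dt$. On its piece $\Gamma_j$ with $j\le t\le j+1$, where $j\geq j_0$, we have $j^2\le|\nu|^2\le2j^2$. By \eqref{eq:circle}, $\eps$ varies on $\Gamma_j$ by a factor of at most $2$. Furthermore, $R(\nu)\bm v=\bm w_j+(\nu-\ii j)R(\nu)\bm w_j$, with $|\nu-\ii j|\le\tau+2$. Lemma~\ref{lem:local}(ii) now gives
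\[
\int_{\Gamma_j}\eps\norm{R(\nu)\bm v}^2\,|d\nu|\le C\norm{\bm w_j}^2 .
\]
The pieces with $t<0$ are treated in the same way with $\bm w_{-j}$. By \eqref{eq:wj}, both sides of \eqref{eq:pars} are at most $C\norm{\bm v}^2$, with $C$ independent of $\varrho$. Taking $\varrho^2=1-1/k$, we obtain, for all large $k$,
\begin{equation}\label{eq:ces}
\frac1k\sum_{l=0}^{k-1}\norm{T^l\bm v}^2\le C\norm{\bm v}^2\quad\text{for all }\bm v .
\end{equation}

\emph{Step 4: the adjoint.} Let $\mathcal J:=\Diag\big(d_i^{-1}J_{A_i/d_i}\big)_i$ and $M:=\Diag(d_i)_i-P$. By \eqref{eq:alg},
\[
B=Z^*\sum_{l=0}^{n-1}(\mathcal JM)^l\mathcal JZ,\qquad\text{so}\qquad B^*=Z^*\sum_{l=0}^{n-1}(\mathcal J^*M^*)^l\mathcal J^*Z .
\]
Reverse all edges and the order of the nodes. Up to this relabeling, $P$ becomes $P^*$ while $L'$ and $Z$ are unchanged. Transposing the determinant shows that the new pair of graphs has the same roots. By Lemma~\ref{lem:adj}, $B^*$ is the operator associated with this pair and with some operators of type $\Sigma$. Hence \eqref{eq:ces} also holds for $T^*$, and for large $k$
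\[
|\ip{T^{k-1}\bm v,\bm w}|=\frac1k\Big|\sum_{l=0}^{k-1}\ip{T^l\bm v,(T^*)^{k-1-l}\bm w}\Big|\le C\norm{\bm v}\norm{\bm w}
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Algorithmic consequences}

We can now prove the main result. Every $\theta\in{]0,2[}$ is admissible, so the case $\Sigma=\{0\}$ contains the convergence statement of Fact~\ref{fact:source}.

\begin{theorem}[Exact range for strong convergence]\label{th:main}
For $\theta>0$, the following are equivalent:
\begin{enumerate}
\item $\theta$ is admissible.
\item For every real Hilbert space, all operators $A_1,\ldots,A_n$ of type $\Sigma$, every $\bm v^0$ and all $\theta_k\in[0,\theta]$ with $\sum_k\theta_k=+\infty$, the governing sequence of \eqref{eq:alg} converges strongly to $P_F\bm v^0$, and the $n$ sequences $(x_i^k)_k$ converge strongly to the same solution of \eqref{eq:P}.
\item For $\Hi=\R^{2n}$, all operators of type $\Sigma$, every $\bm v^0$ and $\theta_k\equiv\theta$, the shadow sequence converges.
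\end{enumerate}
For normal cones of closed linear subspaces, that is, for $\Sigma=\{0\}$, assertion (i) is condition \eqref{eq:crit} and the limits in (ii) are given by \eqref{eq:limit}.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): By Proposition~\ref{prop:power} and Fact~\ref{fact:KT}, $\norm{T_\theta^lB}\to0$. The powers $T_\theta^l$ are bounded, so they tend strongly to $0$ on $\overline{\ran B}=F^\perp$. They equal the identity on $F$. Hence $T_\theta^l\bm v^0\to P_F\bm v^0$.

Since $T_{\theta_j}=(1-\theta_j/\theta)\Id+(\theta_j/\theta)T_\theta$, we have $\bm v^k=\sum_lp_{k,l}T_\theta^l\bm v^0$, where $(p_{k,l})_l$ is the law of a sum of independent Bernoulli variables with means $\theta_0/\theta,\ldots,\theta_{k-1}/\theta$. The mean of this sum tends to $+\infty$ and bounds its variance. By Chebyshev's inequality, $p_{k,l}\to0$ for each fixed $l$, and so $\bm v^k\to P_F\bm v^0$.

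It follows that $\bm x^k\to SP_F\bm v^0$. This tuple lies in $\ker Z^*$, so it equals $(x,\ldots,x)$ for some $x$. Adding the inclusions in \eqref{eq:S} shows that $x$ solves \eqref{eq:P}. The limits do not depend on the parameters, so for subspaces they are those of Fact~\ref{fact:source}.

(ii)$\Rightarrow$(iii): This is a special case.

(iii)$\Rightarrow$(i): If a root satisfies $2\re\nu\le\theta$, then $|1-\theta/\nu|\ge1$. The shadow sequence \eqref{eq:orbit} then has $\norm{\bm x^{k+2}-\bm x^{k+1}}\ge\theta\norm{\bm x}/|\nu|>0$ for all $k$. Its operators are of type $\Sigma$ by Example~\ref{ex:type}(iii), so (iii) fails.
\end{proof}

\begin{remark}
The unreduced scheme \cite[Algorithm~1]{ABCL} carries an extra variable, updated by $\bm w^{k+1}=(1-\theta_k)\bm w^k+\theta_k\bm x^{k+1}$. Its shadow sequence is that of \eqref{eq:alg} started at $Z^*\bm w^0+\bm v^0$ (see \cite[Fact~2.13(iii) and Lemma~3.3]{ABCL}), so Theorem~\ref{th:main} also gives the exact range for that sequence. The variable $\bm w^k$ itself needs $\theta<2$: if $\bm v^0=0$ and $\bm w^0$ is a constant tuple, then $\bm w^k=(1-\theta)^k\bm w^0$.
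\end{remark}

\subsection{Specific algorithms}\label{sec:spec}

The following statements hold for every choice of $\Sigma$.

\paragraph{The algorithms of \cite[Table~2]{ABCL}}
Suppose that $d_i=d_i'$ for some node $i$. By Proposition~\ref{prop:crit}(i), $1$ is a root and the admissible range is exactly $]0,2[$. This applies whenever $G=G'$, to the generalized Ryu algorithm (with $i=n$), and to the Malitsky--Tam algorithm (with $i=2$).

\paragraph{Complete graph with a bipartite subgraph}
Let $n\ge4$, let $G$ be complete, and let $G'$ consist of all edges between $\{1,\ldots,m\}$ and $\{m+1,\ldots,n\}$, where $2\le m\le n-2$. We claim that $\theta^*>2\kappa=2$.

The equality $\ip{L\bm x,\bm x}=\ip{L'\bm x,\bm x}$ holds exactly when $\bm x$ is constant on both parts, so $\kappa=1$. The vector $\bm\beta$ is not of this form, because $L'\bm\beta=\bm\delta$ and $\delta_1\ne\delta_2$. Thus $r>1$. Suppose that a root had real part $1$. By \eqref{eq:sum}, the tuple $\bm x$ of Lemma~\ref{lem:real} would be constant on both parts, with $s_i\norm{x_i}^2=0$ for all $i$. Then $(K_\nu\bm x)_1-(K_\nu\bm x)_2=2x_1$, and \eqref{eq:node} would give $x_1=0$. The last two nodes would likewise give $x_n=0$, so $\bm x=0$, a contradiction. The claim follows from Proposition~\ref{prop:crit}(iii).

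\paragraph{Two cliques with a sequential subgraph}
The ratio $\theta^*/(2\kappa)$ can be of order $n$. By Proposition~\ref{prop:crit}(i), it never exceeds $n-1$.

\begin{proposition}\label{prop:barbell}
Let $n=2m$ with $m\ge3$. Let $G$ consist of the complete graphs on $\{1,\ldots,m\}$ and $\{m+1,\ldots,n\}$ together with the edge $(m,m+1)$, and let $G'$ have the edges $(i,i+1)$. Then $\kappa=1$ and
\[
c\,n\le\theta^*\le n/2-1,
\]
where $c>0$ depends only on $\omega$.
\end{proposition}
\begin{proof}
The indicator vector of a clique shows that $\kappa=1$, and node $2$ gives the upper bound. In the rest of the proof, implied constants depend only on $\omega$. Let $\nu$ be a root and $\sigma:=\re\nu\ge1$. We must show that $m=O(\sigma)$, so we may assume $\sigma\le m/64$.

Take $\bm x$ and $\bm s$ from Lemma~\ref{lem:real}, scaled so that $\ip{L'\bm x,\bm x}=1$. By \eqref{eq:sum},
\[
\ip{L\bm x,\bm x}\le\sigma,\qquad\textstyle\sum_i|s_i|\norm{x_i}^2\le\sigma/\cos\omega .
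\]
Let $z_i$ be $x_i$ minus the mean of $\bm x$ over the clique of $i$. Then $m\norm{\bm z}^2\le\ip{L\bm x,\bm x}$, so $\norm{\bm z}\le\sqrt{\sigma/m}\le1/8$. Put $M:=\max_i\norm{x_i}$. From
\[
1\le\norm{x_m-x_{m+1}}^2+4\norm{\bm z}^2\le4M^2+\tfrac1{16}
\]
we get $M\ge0.48$. Let $\mathcal I$ be a clique in which $M$ is attained, with the node $m$ or $m+1$ removed. For $i\in\mathcal I$, we have $\norm{x_i}\ge M-\sqrt2\norm{\bm z}\ge M/2$.

Since $|\E|\le m^2$,
\[
|\im\ip{P\bm x,\bm x}|=2\Big|\sum_{(h,i)\in\E}\im\ip{x_h-x_i,x_i}\Big|\le2Mm\sqrt\sigma ,
\]
and \eqref{eq:sum} gives $|\nu|=O(Mm\sqrt\sigma)$. All neighbors of a node $i\in\mathcal I$ lie in its clique. Hence $(P\bm x)_i=\delta_ix_i+2\sum_{(h,i)\in\E}(z_i-z_h)$ and $(L'\bm x)_i=(L'\bm z)_i$, and \eqref{eq:node} implies
\[
|\delta_i|\norm{x_i}\le2m\norm{z_i}+2\sqrt m\norm{\bm z}+|\nu|\norm{(L'\bm z)_i}+|s_i|\norm{x_i},\quad i\in\mathcal I .
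\]
We take Euclidean norms over $\mathcal I$. Here $\norm{L'}\le4$ and, as $m\ge64$, $\sum_{i\in\mathcal I}\delta_i^2=m(m^2-1)/3-(m-1)^2\ge m^3/4$. Therefore
\[
\frac{Mm^{3/2}}4\le4(m+|\nu|)\norm{\bm z}+\frac{2\sigma}{M\cos\omega}=O(M\sigma\sqrt m),
\]
that is, $m=O(\sigma)$.
\end{proof}

Table~\ref{tab:sum} collects these cases.

\begin{table}[ht!]
\centering\small
\begin{tabular}{lcc}
\toprule
Pair $(G,G')$ & Nonexpansive range & Strong convergence range\\ \midrule
Some node has $d_i=d_i'$ & $]0,2]$ & $]0,2[$\\
Complete, bipartite & $]0,2]$ & up to $\theta^*>2$\\
Two cliques, sequential & $]0,2]$ & up to $\theta^*\in[cn,\,n/2-1]$\\
\bottomrule
\end{tabular}
\caption{Ranges of the constant relaxation parameter for the pairs of Section~\ref{sec:spec}}
\label{tab:sum}
\end{table}

\section{Rates of linear convergence}\label{sec:rates}

For constant $\theta>0$, let $\rate(\theta):=\lim_k\norm{T_\theta^k-P_F}^{1/k}$. This is the spectral radius of $T_\theta$ on $F^\perp$, taken to be $0$ if $B=0$.

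\subsection{The gain from larger parameters}

\begin{proposition}
For operators of type $\Sigma$ with $B\ne0$, and for every $\theta>0$,
\[
1-\rate(\theta^*/2)^2\ge\frac{\theta^*}{4\theta}\big(1-\rate(\theta)^2\big).
\]
\end{proposition}
\begin{proof}
The number $1-\rate(\theta)^2$ is the minimum of $2\theta\re\mu-\theta^2|\mu|^2$ over the spectrum of $B$ on $F^\perp$. This expression is at most $2\theta\re\mu$. By Lemma~\ref{lem:inv}, $\re\mu\ge\frac{\theta^*}2|\mu|^2$ on the spectrum, so at $\theta=\theta^*/2$ the expression is at least $\frac{\theta^*}2\re\mu$.
\end{proof}

For the graphs of Proposition~\ref{prop:barbell}, the gap $1-\rate^2$ at $\theta^*/2$ is thus at least $cn/8$ times the gap at any $\theta\le2$, on every such instance.

\subsection{The case of linear subspaces}

Let $A_i=N_{U_i}$. The \emph{Friedrichs angle} $\varphi_F\in[0,\pi/2]$ between $\U$ and the diagonal of $\Hi^n$ is given by
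\[
\cos^2\varphi_F=\Big\lVert\frac1n\sum_{i=1}^nP_{U_i}-P_U\Big\rVert ;
\]
see \cite{BGM}. Fix $\varphi\in{]0,\pi/4]}$ and $c:=\cos^2\varphi$. Let $W(\theta,\varphi)$ be the supremum of $\rate(\theta)$ over all Hilbert spaces and all closed subspaces with $\varphi_F\ge\varphi$. Let $\mathcal X$ consist of the correlation matrices with $\norm X\le nc$, together with $\one\one^*$.

\begin{theorem}[Exact worst-case rate]\label{th:rate}
For every pair $(G,G')$ and every $\theta>0$,
\[
W(\theta,\varphi)=\sup\big\{|1-\theta/\nu|\ \big|\ \det(K_\nu\circ X)=0\text{ for some }X\in\mathcal X\big\}.
\]
\end{theorem}
\begin{proof}
Let $X\in\mathcal X$ with $\det(K_\nu\circ X)=0$, and take the planes $U_i=\CC u_i$ of Lemma~\ref{lem:real}. If $X=\one\one^*$, they coincide and $\varphi_F=\pi/2$. Otherwise $\norm{\sum_iP_{U_i}}=\norm X\le nc<n$, so $U=\{0\}$ and $\varphi_F\ge\varphi$. In both cases, \eqref{eq:orbit} gives $\rate(\theta)\ge|1-\theta/\nu|$.

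Conversely, let $\varphi_F\ge\varphi$. The decomposition $\Hi=U\oplus U^\perp$ reduces every $P_{U_i}$, so we may treat its summands separately. On $U^{n-1}$, the operator $B$ acts as the matrix $Z^*P^{-1}Z$. Its nonzero eigenvalues $1/\nu$ satisfy $\det K_\nu=0$, which is the case $X=\one\one^*$.

It remains to consider $U=\{0\}$ and $B\neq0$. Then $\sum_iP_{U_i^\perp}\succeq n(1-c)\Id$, so $\ran S=\U$ by Proposition~\ref{prop:nonexp}(i). The projection of any $\bm x\in\U$ onto the diagonal has norm at most $\sqrt c\,\norm{\bm x}$, so $Z^*$ is bounded below on $\U$. Hence $\ran B$ is closed and $B$ is invertible on $F^\perp$. The spectral radius is attained at a boundary point of the spectrum, which is an approximate eigenvalue. Thus $\rate(\theta)=|1-\theta/\nu|$ for some $\nu$ such that $\bm w:=\bm v-\nu B\bm v\to0$ along a sequence of unit vectors $\bm v$.

For each of these vectors, let $\bm x:=S\bm v$ and $\xi_i:=\norm{x_i}$. Then $\norm{\bm\xi}$ is bounded, and it stays away from $0$ because $\norm{B\bm v}\to1/|\nu|$. Set $X_{ij}:=\ip{x_j,x_i}/(\xi_i\xi_j)$ if $\xi_i\xi_j\ne0$, taking the other entries from the identity matrix. Then $\norm X\le\max\{1,\norm{\sum_iP_{U_i}}\}\le nc$. Since $Z\bm w-K_\nu\bm x\in\U^\perp$, we have $\norm{(K_\nu\circ X)\bm\xi}\le\norm{Z\bm w}\to0$. A cluster point of $(X,\bm\xi)$ gives $X\in\mathcal X$ with $\det(K_\nu\circ X)=0$.
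\end{proof}

\begin{proposition}[Parallel and complete algorithms]
Let $n\ge3$, $G=G'$ and $\theta\in{]0,2[}$.
\begin{enumerate}
\item If $G$ is a star, as in the parallel up and parallel down algorithms, then
\[
W(\theta,\varphi)^2=1-\theta(2-\theta)\frac n{n-1}\sin^2\varphi .
\]
\item If $G$ is complete, then $W(\theta,\varphi)^2=1-\theta(2-\theta)\sin^2\psi_*$, where $\psi_*$ is the smallest solution in $]0,\pi/2]$ of
\[
n\cot\psi=\cos^2\varphi\,\cot\frac\psi n+\sin^2\varphi\,\cot\frac{\psi+\pi}n .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:sum}, each $\nu$ in Theorem~\ref{th:rate} has real part $1$. Up to conjugation, $\nu=1+\ii\cot\psi$ with $\psi\in{]0,\pi/2]}$, and then $|1-\theta/\nu|^2=1-\theta(2-\theta)\sin^2\psi$. The matrix $H:=\ii\sin\psi\,K_\nu$ is Hermitian, with $H_{jj}=d_j\cos\psi$ and $H_{jl}=-e^{-\ii\psi}$ for $(j,l)\in\E$. We need the smallest $\psi$ for which $H\circ X$ is singular for some $X\in\mathcal X$.

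(i): If $h$ is the center of the star, then
\[
\det(H\circ X)=\cos^{n-2}\psi\,\Big((n-1)\cos^2\psi-\sum_{j\ne h}|X_{hj}|^2\Big).
\]
For $X=\one\one^*$, this vanishes only at $\psi=\pi/2$. For the other $X\in\mathcal X$, we have $\sum_j|X_{hj}|^2=(X^2)_{hh}\le\norm X\le nc$. So singularity implies $\cos\psi\le a:=\sqrt{(nc-1)/(n-1)}$. To attain this value, take $u_h=(1,0)$ and $u_j=(a,\sqrt{1-a^2}\,\zeta_j)$ in $\CC^2$, where $\zeta_j$ runs over the $(n-1)$-th roots of unity. Then $\sum_ju_ju_j^*=\Diag(nc,n-nc)$, so the Gram matrix lies in $\mathcal X$. Finally, $1-a^2=\frac n{n-1}\sin^2\varphi$.

(ii): Write $H=n\cos\psi\,I-Q$. Summing geometric series shows that $Q$ has the orthogonal eigenvectors $\bm f_k:=(e^{2\ii j(\psi+k\pi)/n})_{j=1}^n$, with eigenvalues
\[
\lambda_k=\sin\psi\,\cot\frac{\psi+k\pi}n,\qquad k=0,\ldots,n-1,
\]
in decreasing order. Thus $Q\preceq\lambda_1I+\frac{\lambda_0-\lambda_1}n\bm f_0\bm f_0^*$. The matrix $(\bm f_0\bm f_0^*)\circ X$ is unitarily equivalent to $X$. If $\norm X\le nc$, the Schur product theorem therefore gives
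\begin{equation}\label{eq:schur}
Q\circ X\preceq\big(c\lambda_0+(1-c)\lambda_1\big)I .
\end{equation}
So singularity of $H\circ X$ implies $n\cos\psi\le c\lambda_0+(1-c)\lambda_1$. The same holds for $X=\one\one^*$, since $\lambda_0>n\cos\psi$ forces $n\cos\psi\le\lambda_1$. This inequality fails for small $\psi$ and holds at $\pi/2$. Hence $\psi_*$ exists, and singularity implies $\psi\ge\psi_*$.

At $\psi=\psi_*$, let $X$ be the complex conjugate of $c\bm f_0\bm f_0^*+(1-c)\bm f_1\bm f_1^*$. It is a correlation matrix of norm $nc$, and $\ip{(Q\circ X)\one,\one}=n(c\lambda_0+(1-c)\lambda_1)$. By \eqref{eq:schur}, the largest eigenvalue of $Q\circ X$ is $n\cos\psi_*$, so $H\circ X$ is singular.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have replaced the hypothesis $\theta\in{]0,2[}$ in the strong convergence theorem of \cite{ABCL} by a necessary and sufficient condition. The results are:
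\begin{itemize}
\item A matrix criterion that gives, for every pair of graphs, the exact range of relaxation parameters for subspaces and for sectorial linear relations.
\item Pairs of graphs for which this range exceeds the nonexpansive one by a factor of order $n$, with a matching gain in the spectral gap.
\item The exact worst-case linear rate for every lower bound $\varphi\in{]0,\pi/4]}$ on the Friedrichs angle.
\end{itemize}
We have not treated forward steps, nor parameter sequences that approach a non-admissible $\theta^*$. Within the nonexpansive range, both are covered by \cite{DTT}. We do not know whether the larger range gives weak convergence for general closed convex sets.

\begin{thebibliography}{99}\small

\bibitem{ABCL} F.~J. Arag\'on-Artacho, H.~H. Bauschke, R.~Campoy and C.~L\'opez-Pastor. Graph splitting methods: Fixed points and strong convergence for linear subspaces. arXiv:2505.16564 (2025).

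\bibitem{ACLL} F.~J. Arag\'on-Artacho, R.~Campoy, I.~L\'opez-Larios and C.~L\'opez-Pastor. A comparative numerical study of graph-based splitting algorithms for linear subspaces. arXiv:2603.04231 (2026).

\bibitem{AL} F.~J. Arag\'on-Artacho and C.~L\'opez-Pastor. On the optimal relaxation parameter of graph-based splitting methods for subspaces. arXiv:2604.04206 (2026).

\bibitem{BGM} C.~Badea, S.~Grivaux and V.~M\"uller. The rate of convergence in the method of alternating projections. \emph{St. Petersburg Math. J.} 23 (2012), 413--434.

\bibitem{BBP} G.~P. Barker, A.~Berman and R.~J. Plemmons. Positive diagonal solutions to the Lyapunov equations. \emph{Linear Multilinear Algebra} 5 (1978), 249--256.

\bibitem{BBG} S.~Bartz, H.~H. Bauschke and Y.~Gao. Baillon--Bruck--Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817 (2025).

\bibitem{BBNPW} H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan and X.~Wang. The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle. \emph{J. Approx. Theory} 185 (2014), 63--79.

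\bibitem{BSW} H.~H. Bauschke, S.~Singh and X.~Wang. The splitting algorithms by Ryu, by Malitsky--Tam, and by Campoy applied to normal cones of linear subspaces converge strongly to the projection onto the intersection. arXiv:2203.03832 (2022).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BCN} K.~Bredies, E.~Chenchene and E.~Naldi. Graph and distributed extensions of the Douglas--Rachford method. \emph{SIAM J. Optim.} 34 (2024), 1569--1594.

\bibitem{DTT} M.~N. Dao, M.~K. Tam and T.~D. Truong. Weak and strong convergence of a general splitting approach for monotone multioperator inclusions. arXiv:2611.05884 (2026).

\bibitem{Fes} I.~Feshchenko. On the optimal error bound for the first step in the method of cyclic alternating projections. arXiv:1908.00531 (2019).

\bibitem{KT} Y.~Katznelson and L.~Tzafriri. On power bounded operators. \emph{J. Funct. Anal.} 68 (1986), 313--328.

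\bibitem{Kra} J.~F.~B.~M. Kraaijevanger. A characterization of Lyapunov diagonal stability using Hadamard products. \emph{Linear Algebra Appl.} 151 (1991), 245--254.

\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{MT} Y.~Malitsky and M.~K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Math. Program.} 201 (2023), 231--262.

\bibitem{MR} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control} 42 (1997), 819--830.

\bibitem{Pru} J.~Pr\"uss. On the spectrum of $C_0$-semigroups. \emph{Trans. Amer. Math. Soc.} 284 (1984), 847--857.

\bibitem{Ryu} E.~K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Math. Program.} 182 (2020), 233--273.

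\bibitem{San} M.~Santamaria. Sharp convergence of extended Douglas--Rachford splitting with variable relaxation. arXiv:2611.29137 (2026).

\bibitem{vC} J.~A. van Casteren. Operators similar to unitary or selfadjoint ones. \emph{Pacific J. Math.} 104 (1983), 241--255.

\end{thebibliography}
\end{document}
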